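\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}(0,1)}
\newcommand{\Cid}{C^{\rm(ideal)}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Sum Capacity of the Gaussian Cooperative Many-user Multiple Access Channel to within a Vanishing Gap: Rayleigh Inter-user Links above a Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Gaussian Multiple Access Channel (MAC) whose $K$ users overhear one another in the band they use to reach the destination. The inter-user gains are static, known to all nodes, and Rayleigh with mean square $g$, independently for each pair of users. The following hold with probability tending to one as $K$ grows, for both Full-Duplex (FD) and Half-Duplex (HD) users. (a) If $gK\ge\exp((\log\log K)^4)$ and the uplink gains are within a polynomial factor of one another, the sum capacity is within $o(1)$ of that of a single $K$-antenna transmitter. The inter-user links may be arbitrarily weaker than the uplink. (b) If $g\ge K^{-1+\epsilon}$ and the uplink is i.i.d.\ Rayleigh with mean square at most $g$, the whole capacity region is determined to within a gap that depends only on $\epsilon$. (c) If the uplink gains have equal magnitude, at least one, the gap in (a) cannot vanish unless $gK\to\infty$. In particular, at any fixed SNR, cooperation asymptotically doubles the sum capacity of a typical large channel.
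\end{abstract}

\section{Introduction}

\subsection{The Gaussian Cooperative $K$-user MAC}
The network consists of users $1,\dots,K$ and a destination, node~$0$. Node $i$ receives
\[
Y_i=\sum_{j\in[1:K],\,j\ne i}h_{ij}X_j+Z_i,\qquad i\in[0:K],
\]
where the noises are independent $\CN$, and the complex gains are fixed and known everywhere. We call $\mathbf h_0=(h_{0j})$ the \emph{uplink}. The inter-user gains form a $K\times K$ matrix $\mathbf H$ with zero diagonal.

User $j$ has an independent message $W_j$ of rate $R_j$ for the destination. Its input is a function of $W_j$ and of its past outputs, and has expected power at most one on average over the block. An FD user transmits and listens at once. An HD user does only one of the two in each channel use. The capacity regions satisfy $\mathcal C^{\rm(HD)}\subseteq\mathcal C^{\rm(FD)}$, and the sum capacities are denoted by $C^{\rm(HD)}$ and $C^{\rm(FD)}$. Logarithms are natural.

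\subsection{Rayleigh Inter-user Gains}
The inter-user gains are \emph{Rayleigh with mean square $g$} if $h_{ij}=\sqrt g\,\xi_{ij}$, each $\xi_{ij}$ is $\CN$, and the pairs $(\xi_{ij},\xi_{ji})$, $1\le i<j\le K$, are independent. This covers both i.i.d.\ and reciprocal gains. The gains are drawn once, so there is no fading to average over. Capacity is defined for each realization with $K$ fixed, and we ask how it behaves for large $K$.

\subsection{Past Work}
Cooperation through overheard signals goes back to Willems et al.~\cite{willems} and, in Gaussian noise, to~\cite{sendonaris}. Converses based on dependence balance appear in~\cite{hekstra,tandon,gohari}. Tuninetti~\cite{tuninetti} found the two-user capacity region to within 2~bits for FD and 4.82~bits for HD, and compared it with two benchmarks: no cooperation and ideal cooperation. For two users the sum capacities of these benchmarks differ by at most one bit. For $K$ users they differ by up to $\log K$. Where the capacity lies between them is the question addressed here.

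For general networks, the known gaps to the cut-set bound are linear in the number of nodes~\cite{adt,nnc,cardone}. In the worst case this is unavoidable~\cite{courtade,wu}. Wydaeghe~\cite{wydaeghe} showed, for real relay networks, that no algorithm improves on the linear order, nor on the logarithmic order when the gains are bounded by one. Smaller gaps are known for special topologies, such as diamond networks~\cite{niesen} and certain layered networks~\cite{kolte}.

The closest results on large networks are the following. Gastpar and Vetterli~\cite{gastpar} showed that amplify-forward is asymptotically optimal in a class of single-source networks. El Gamal~\cite{elgamal} found the logarithmic order of growth of the many-to-one capacity of dense sensor networks, and hierarchical cooperation~\cite{olt} gives the scaling exponent of ad hoc networks. The last two works use the strong links between nearby nodes and determine orders of growth. For the symmetric MAC with perfect output feedback the sum capacity is known exactly, and at fixed SNR feedback adds only $O(\log\log K)$~\cite{sula,kramer}. We know of no earlier result that determines the capacity of the present model to within a gap independent of $K$.

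Several of our tools are borrowed. They are matched amplify-forward relaying~\cite{dana,morgenshtern}, alternating HD relays~\cite{rankov}, removal of interference modulo a lattice~\cite{philosof}, real signaling on a complex channel~\cite{cadambe}, backward decoding~\cite{willems}, noisy network coding~\cite{nnc}, and a transportation inequality~\cite{bai}. The main new element is the growth step of Section~\ref{sec:growth}, which enlarges the set of users that share a message at a small cost to the uplink.

\subsection{Paper Organization}
Section~\ref{sec:main} states three theorems. They are proved in Sections~\ref{sec:sum}, \ref{sec:region} and~\ref{sec:converse}. Section~\ref{sec:conc} lists what remains open.

\section{Main Contributions}\label{sec:main}

Users that ignore what they hear achieve the sum rate $\log(1+\sum_j|h_{0j}|^2)$. Users that are given all the messages in advance achieve
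\[
\Cid:=\log(1+A^2),\qquad A:=\sum_j|h_{0j}|,
\]
which is the cut-set bound at the destination. To approach $\Cid$, the users must exchange messages while the uplink runs at nearly full rate. The uplink signals interfere with this exchange, and an HD user cannot beamform while it listens. The first theorem says that the total cost nevertheless vanishes.

\medskip
{\bf Theorem 1} (proved in Section~\ref{sec:sum}):
For every $\kappa>0$ there are constants $c$ and $K_0$ with the following property. Let $K\ge K_0$, and fix any uplink with $\min_j|h_{0j}|\ge K^{-\kappa}\max_j|h_{0j}|$. Let the inter-user gains be Rayleigh with mean square $g$, where
\[
\Lambda:=\log\big(K\min\{g,1\}\big)\ge(\log\log K)^4 .
\]
Then, with probability at least $1-1/K$,
\[
\Cid-c\,\frac{(\log\log K)^3}{\Lambda}\ \le\ C^{\rm(HD)}\ \le\ C^{\rm(FD)}\ \le\ \Cid .
\]

\begin{itemize}
\item The gap tends to zero. For $g\ge K^{-1+\epsilon}$ with $\epsilon>0$ fixed, it is $O((\log\log K)^3/\log K)$.
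\item The gap does not depend on the strength of the uplink, and the SNR of every inter-user link may tend to zero. For two users, by contrast, inter-user links weaker than the uplink are worth at most a constant~\cite{tuninetti}.
\item Fix $g,s>0$ and let the uplink be i.i.d.\ $\mathcal{CN}(0,s)$, independent of $\mathbf H$. The condition on the uplink holds with $\kappa=1$ with probability tending to one. Both sum capacities are therefore $\log(\pi sK^2/4)+o(1)$ in probability, against $\log(sK)+o(1)$ without cooperation.
\end{itemize}

The second theorem concerns all rate tuples. Let
\[
\mathcal P(x,y):=\Big\{\mathbf R\in\mathbb R_+^K:\ \max_jR_j\le\max\{x,0\},\ \ \sum_jR_j\le\max\{y,0\}\Big\}.
\]

{\bf Theorem 2} (proved in Section~\ref{sec:region}):
Let the inter-user gains be Rayleigh with mean square $g$. Let $h_{0j}=\sqrt s\,\xi_{0j}$, with the $\xi_{0j}$ i.i.d.\ $\CN$ and independent of $\mathbf H$. Put $C_1:=\log(1+gK)$ and $C_\Sigma:=\log(1+sK^2)$. For every $\epsilon\in(0,1]$ there is a constant $\mathsf b$ such that, with probability tending to one as $K\to\infty$,
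\[
\mathcal P(C_1-\mathsf b,\,C_\Sigma-\mathsf b)\subseteq\mathcal C^{\rm(HD)}\subseteq\mathcal C^{\rm(FD)}\subseteq\mathcal P(C_1+1,\,C_\Sigma+1)
\]
for all $g\ge K^{-1+\epsilon}$ and all $s\le g$.

\begin{itemize}
\item The gap depends on neither $K$ nor the SNR. It is charged once to the sum rate, and not once per user.
\item In this regime the HD constraint costs at most a constant. For two users it can cost generalized degrees of freedom~\cite{tuninetti}.
\end{itemize}

The third theorem is a converse that holds for all gains. Here and below, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

\medskip
{\bf Theorem 3} (proved in Section~\ref{sec:converse}):
For every channel, with $\beta:=\|\mathbf H\|^2$ and $\sigma:=\max\{1,A/K\}$,
\begin{equation}\label{eq:conv}
C^{\rm(FD)}\le2\log\left(\sigma+\|\mathbf h_0\|\sqrt{\frac{K\beta}{1+\beta}+\log(1+K^2)}\right).
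\end{equation}
In particular, suppose that the $|h_{0j}|$ are equal and at least one, and that the inter-user gains are Rayleigh with mean square $g$. Then, with probability tending to one,
\begin{equation}\label{eq:thr}
\Cid-C^{\rm(FD)}\ge-\log\left(\frac{25gK}{1+25gK}+O\Big(\frac{\log K}{K}\Big)\right).
\end{equation}

\begin{itemize}
\item For such uplinks the gap stays away from zero if $gK$ is bounded, and diverges if $gK\to0$. Together with Theorem~1, this places the threshold for ideal cooperation at $g=K^{-1+o(1)}$.
\item Theorem~1 fails for some non-random gains of the same strength. Let all $h_{ij}=\sqrt g$ and all $h_{0j}=\sqrt s$. Every output can then be simulated from one fed-back observation of $\sum_jX_j$ at SNR $s+gK$. For fixed $s$ and $g=K^{-1+\epsilon}$, the feedback capacity~\cite[(5), (12)]{kramer} gives $C^{\rm(FD)}\le(1+\epsilon)\log K+O(\log\log K)$, while $\Cid=2\log K+O(1)$.
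\end{itemize}

\medskip
\emph{Conventions for the proofs.}
We write $\ell:=\log K$ and take $K$ large. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability decays faster than every power of $K$. We intersect only polynomially many such events. The following standard facts hold w.o.p.
\begin{itemize}
\item[(F1)] A centered complex Gaussian variable is at most $\ell$ times its standard deviation in modulus. In particular, all $|\xi_{ij}|\le\ell$.
\item[(F2)] A sum of $k\ge\sqrt K$ independent terms $|\xi_{ij}|^2$ lies in $[k/2,2k]$.
\item[(F3)] The matrix $\Xi=(\xi_{ij})$, with zero diagonal and with or without the row $(\xi_{0j})$, has norm at most $5\sqrt K$.
\end{itemize}
For (F3), each triangular part of $\Xi$ is a conditional expectation of a full i.i.d.\ Gaussian matrix. Its norm is thus at most $(2+o(1))\sqrt K$, by Jensen's inequality and Gaussian concentration.

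All codebooks are drawn i.i.d. A receiver that cancels the codewords it knows, and treats the others as noise, can decode at any rate below the single-letter mutual information. We omit the arbitrarily small back-off. Random codes that meet the power constraints on average suffice. To derandomize, discard the codes with large error probability, time-share among $K+1$ of the others by Carath\'eodory's theorem, and add a vanishing fraction of silence.

\section{The Sum Capacity}\label{sec:sum}

Only achievability with HD users needs proof. A group that holds a fraction $\ell^{-O(1)}$ of the amplitude $A$ can deliver all but $O(\log\ell)$ nats of $\Cid$ by itself. Only the remaining $O(\log\ell)$ nats per channel use must be known to nearly everybody. The scheme has three modes.
\begin{itemize}
\item \emph{Seeding} gives common messages to many small groups at once. It forwards noise to the destination, so it is used rarely.
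\item \emph{Growth} sends a message known to one group to the destination, while a larger group learns a new message.
\item \emph{Beamforming} takes almost all of the time.
\end{itemize}

\subsection{Roles of the Users}
Constants in this section depend only on $\kappa$. Users can add noise to their outputs, so we assume $g\le1$. Put $\lambda:=\log\ell$ and $\gamma:=gK=e^\Lambda$. By assumption, $\gamma$ exceeds every fixed power of $\ell$.

The case $A=0$ is trivial. Otherwise, after rotating and relabeling the inputs, $h_{0j}=a_j$ with $a_1\ge\dots\ge a_K>0$. The inter-user gains remain Rayleigh. The \emph{amplitude} of a set $\cG$ of users is $A_\cG:=\sum_{j\in\cG}a_j$. We repeatedly use
\begin{equation}\label{eq:scale}
\log(1+tA^2)\ge\Cid-\log(1/t),\qquad0<t\le1 .
\end{equation}
If $a_1\ge(1-1/\ell)A$, user~1 alone achieves $\Cid-O(1/\ell)$, which suffices because $\Lambda\le\ell$. So assume $A-a_1>A/\ell$, and set
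\[
B:=\lceil\ell^3\rceil,\qquad q:=\lceil\ell^{20}\rceil,\qquad m:=\lceil K/q\rceil .
\]
Choose the following disjoint sets. None contains user~1, and none depends on $\mathbf H$.
\begin{itemize}
\item \emph{Speakers} $\cS_1,\dots,\cS_B$: the $Bm$ weakest users, in sets of size $m$. Their total amplitude is at most $ABm/K\le A/(2\ell)$.
\item \emph{Cores} $\cG_b^0,\cG_b^1$, $b\in[1:B]$: deal users $2,\dots,K-Bm$ cyclically into $q$ piles, and take $2B$ of the piles. Each has at most $m$ users.
\item \emph{Initial helpers} $\cQ^{(1)},\dots,\cQ^{(B)}$, each of size $10m$.
\item A set $\cR$ of \emph{relays} and a set of \emph{sources}, each of size $N:=\lfloor K/4\rfloor$.
\end{itemize}
The amplitudes of the $q$ piles sum to at least $A/(2\ell)$ and differ by at most $a_2$. Hence, if $a_2\le A/(4\ell q)$, every core $\cG$ satisfies
\begin{equation}\label{eq:core}
A_\cG\ge A/(4\ell q).
\end{equation}

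\subsection{Seeding}
Let $\cD_1,\dots,\cD_{3B}$ list the sets $\cG_b^0\cup\cQ^{(b)}$, $\cG_b^1$ and $\cS_b$ for $b\in[1:B]$. Together they have $M\le13Bm=O(K\ell^{-17})$ members.

\medskip
{\bf Lemma 1.} W.o.p.\ there is an HD mode in which, simultaneously for all $k$, every member of $\cD_k$ learns a message of rate $1/2$. These $3B$ messages, called \emph{seeds}, are independent and originate at the sources. Meanwhile user~1 communicates with the destination at rate at least $\Cid-O(\ell)$.

\emph{Proof.}
Form $p:=\lfloor N/(3B)\rfloor$ disjoint teams of $3B$ sources. Each team is active for a fraction $1/p$ of the time, so its members may use power $p$. Consider one team $t_1,\dots,t_{3B}$.

In odd slots, source $t_k$ sends $\sqrt p\,F_k$ with $F_k\sim\CN$, and the relays listen. In the following slot the sets $\cD_k$ listen, and relay $i$ sends $\eta d_iY_i$, where
\[
d_i:=\sum_k\xi_{it_k}^*\sum_{u\in\cD_k}\xi_{ui}^*,\qquad\eta:=(\ell^6M\gamma)^{-1/2}.
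\]
Given the source-to-relay gains, $d_i$ is Gaussian. Thus (F1) gives $|d_i|\le\ell^2\sqrt M$. Since $\E|Y_i|^2\le1+\gamma\ell^2/4$, each relay uses power at most $1/2$.

The output of a listener $u$, divided by $\eta g\sqrt p\,N$, is
\begin{equation}\label{eq:af}
\sum_k\frac{T_{uk}}NF_k+\frac{\sum_{i\in\cR}\xi_{ui}d_iZ_i}{\sqrt{gp}\,N}+\frac{Z_u}{\eta g\sqrt p\,N},
\qquad T_{uk}:=\sum_{i\in\cR}\xi_{ui}d_i\xi_{it_k}.
\end{equation}
The $N$ terms of $T_{uk}$ are independent. Each has mean $1\{u\in\cD_k\}$ and w.o.p.\ has modulus at most $\ell^4\sqrt M$. Truncation at this level changes the means by less than any power of $1/K$. Hoeffding's inequality then gives, w.o.p.,
\[
\big|T_{uk}-N\,1\{u\in\cD_k\}\big|\le\ell^5\sqrt{NM}.
\]
For $u\in\cD_k$, regard \eqref{eq:af} as an estimate of $F_k$. Its mean square error is at most
\[
\frac{3B\ell^{10}M}{N}+\frac{\ell^6M}{gpN}+\frac{\ell^6M\gamma}{g^2pN^2}=O(\ell^{-4})+O(\ell^9/\gamma)=o(1).
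\]

We now modify the signals to protect the destination. Let $\Delta:=a_KK^{-3}$. Every source or relay $j$ rounds the real and imaginary parts of its input toward zero, to a multiple of $\Delta/a_j$. In every slot, user~1 sends a code symbol $X_1$ such that $a_1X_1$ is uniform on the centered square of side $\Delta$.

Each of these changes has size $O(K^{-3})$. All inter-user gains are at most $\ell$, and $|\eta d_i|\le1$. The output of $u$ therefore changes by $O(\ell^2/K)$, which is below the noise level. The mean square error remains $o(1)$, and the power constraints still hold. Since $F_k$ is Gaussian, $I(F_k;Y_u)$ is at least minus the logarithm of this error. It thus exceeds one nat per pair of slots.

The destination reduces both coordinates of $Y_0$ modulo $\Delta$. This removes all sources and relays, and leaves $a_1X_1+Z_0$ modulo $\Delta$. User~1 achieves at least $\max\{0,\log(\Delta^2/(\pi e))\}$. As $\Delta\ge AK^{-4-\kappa}$, this is at least $\Cid-O(\ell)$ by \eqref{eq:scale}.
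\hfill$\blacksquare$

\subsection{Growth}\label{sec:growth}
A group of $k$ users can cancel a complex signal at about $k$ listeners, which allows no growth. It can cancel one real component at about $2k$ listeners. We fill the other real dimension of the uplink with a signal that each listener removes on its own. Put
\[
\rho:=\tfrac12\log(1+gm/4)=\Lambda/2-O(\lambda),\qquad\theta:=\ell^{-3}.
\]

{\bf Lemma 2.} Let $\cG$ be a core satisfying \eqref{eq:core}, and let $\cS$ be a set of speakers. Let $\cQ$ (the helpers) and $\cL$ (the listeners) be fixed sets with $|\cQ|\ge10m$ and $|\cL|\le1.8|\cQ|$. Assume that the four sets are disjoint. W.o.p.\ there is an HD mode with the following properties.
\begin{itemize}
\item[(i)] Every listener decodes a message of rate $\rho$ known to $\cS$.
\item[(ii)] If it is given that message, the destination decodes three other messages, of total rate at least $\Cid-O(\lambda)$. The first has rate at most $\rho$ and must be known to $\cG\cup\cQ$. The second has rate at most $3\ell$ and must be known to $\cG$. The third is a private message of the strongest member $j_*$ of $\cG$.
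\end{itemize}

\emph{Proof.}
Let $U_1,U_2,U_3$ be real standard Gaussian code symbols, and let $V\sim\CN$. The first message is carried by $U_2$, the second by $U_1$ and $U_3$, and the third by $V$. With $\mathrm i=\sqrt{-1}$, the inputs are
\begin{align*}
X_j&=\theta\big(U_1+\mathrm iU_2+\mathrm i\gamma^{-1/2}U_3+1\{j=j_*\}V\big),&&j\in\cG,\\
X_j&=\theta v_jU_2,&&j\in\cQ .
\end{align*}
The speakers encode their message with a vector codebook whose entries $X_j$, $j\in\cS$, are independent $\CN$. All other users are silent.

\emph{Choice of $v$.}
For $u\in\cL$, let $\alpha_u:=\sum_{j\in\cG}\xi_{uj}$ and $\omega_u:=\alpha_u^*/|\alpha_u|$. By (F1), $|\alpha_u|\le\ell\sqrt m$. We require
\begin{equation}\label{eq:zf}
\sum_{j\in\cQ}a_jv_j=0,\qquad{\rm Im}\Big(\omega_u\sum_{j\in\cQ}\xi_{uj}v_j\Big)=-|\alpha_u|\quad\text{for all }u\in\cL .
\end{equation}
The first equation defines a subspace of real dimension $d=2|\cQ|-2$. Condition on the $\alpha_u$. In an orthonormal basis of this subspace, the other equations have an $|\cL|\times d$ coefficient matrix with i.i.d.\ $\mathcal N(0,1/2)$ entries.

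The least singular value of that matrix is at least $(\sqrt d-\sqrt{|\cL|}-t)/\sqrt2$, except with probability $e^{-t^2/2}$~\cite[Thm.~II.13]{davidson}. W.o.p.\ it is thus at least $0.04\sqrt{|\cQ|}$, and the minimum-norm solution has $\|v\|=O(\ell\sqrt m)$. By rotational invariance, the direction of $v$ is uniform in the subspace. Hence, w.o.p.,
\[
|v_j|=O\big(\ell\|v\|/\sqrt d\big)=O(\ell^2)\quad\text{for all }j .
\]
Since $\theta=\ell^{-3}$, all power constraints hold.

\emph{The listeners.}
Listener $u$ keeps only ${\rm Im}(\omega_uY_u)$. The symbol $U_1$ disappears by the choice of $\omega_u$, and $U_2$ disappears by \eqref{eq:zf}. The terms in $U_3$, $V$ and $Z_u$ have total variance
\[
\theta^2|\alpha_u|^2/K+g\theta^2|\xi_{uj_*}|^2/2+1/2\le1 .
\]
By (F2), the speakers contribute a Gaussian signal of variance at least $gm/4$. This proves (i).

\emph{The destination.}
After it cancels the speakers, the destination has
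\[
\theta A_\cG\big(U_1+\mathrm iU_2+\mathrm i\gamma^{-1/2}U_3\big)+\theta a_{j_*}V+Z_0 .
\]
Put $P:=\theta^2A_\cG^2$ and $\nu:=(1+\theta^2a_{j_*}^2)/2$. Successive decoding of $U_1,U_2,U_3,V$ supports the rates
\[
\tfrac12\log\Big(1+\frac P\nu\Big),\quad\tfrac12\log\Big(1+\frac P{\nu+P/\gamma}\Big),\quad\tfrac12\log\Big(1+\frac P{\gamma\nu}\Big),\quad\log(2\nu).
\]
Their sum is at least $\log(2\nu+2P)$, which is at least $\Cid-O(\lambda)$ by \eqref{eq:scale} and \eqref{eq:core}. The rate of $U_2$ is at most $\frac12\log(1+\gamma)=\rho+O(\lambda)$, so capping it at $\rho$ loses only $O(\lambda)$ more. Finally, $P/\nu\le2K^2$, so the rates of $U_1$ and $U_3$ sum to at most $3\ell$.
\hfill$\blacksquare$

\subsection{Beamforming}
Let $\cG$ be a set of non-speakers satisfying \eqref{eq:core}, with strongest member $j_*$. Let $U_0,U,V$ be independent $\CN$ code symbols. Every non-speaker $j$ sends
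\[
X_j=\sqrt{1-1/\ell}\;U_0+1\{j\in\cG\}\,\frac{U+1\{j=j_*\}V}{\sqrt{2\ell}} .
\]
The non-speakers have amplitude at least $(1-1/(2\ell))A$. Successive decoding of $U_0,U,V$ therefore gives a sum rate of at least $\Cid-O(1/\ell)$.

The symbol $V$ is private. The message of $U$ must be known to $\cG$, and has rate at most $\log(1+K^2)\le3\ell$. We call the message of $U_0$ the \emph{top message}. It must be known to all non-speakers, and its rate is at most
\[
\log\big(1+2\ell A^2/A_\cG^2\big)\le r_0:=\log(1+32\ell^3q^2)=O(\lambda).
\]

\subsection{The Schedule and the Gap}
Let $n\to\infty$. The scheme starts with $8\ell n$ channel uses of seeding, which give each $\cD_k$ a seed of $4\ell n$ nats. Then come $B$ rounds. Round $b$ consists of several \emph{steps}, each of length $r_0n/\rho$, followed by $n$ uses of beamforming. Its top message is a piece of the seed of $\cS_b$. The steps deliver this piece to all non-speakers. There are two regimes.

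\medskip
\emph{Regime 1: $a_2>A/(4\ell q)$.}
Two steps suffice. In both, $\cS_b$ sends the top message as in Lemma~2. User~1 sends a private signal $\theta V$ in the first step, and user~2 does so in the second. All other non-speakers listen.

The private signal reaches the listeners below the noise level, so they decode at rate $\rho$. Once the destination knows the top message, it cancels the speakers and decodes the private signal at rate at least $\Cid-O(\lambda)$. Beamforming uses $\cG=\{1\}$, with $U$ carrying a message of user~1.

\medskip
\emph{Regime 2: $a_2\le A/(4\ell q)$.}
All cores satisfy \eqref{eq:core}, and beamforming uses $\cG=\cG_b^0$. Split the non-speakers into four sets of size at most $K/4$, none of which meets both $\cG_b^0$ and $\cG_b^1$. For each such set $\cL$ we run the following chain of $T$ steps.

Let $\cG_k:=\cG_b^0$ for odd $k$ and $\cG_k:=\cG_b^1$ for even $k$. Let $\cQ_1:=\cQ^{(b)}$. Choose $\cQ_{k+1}$ of size
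\[
\min\big\{\lfloor1.5|\cQ_k|\rfloor,\ \lfloor K/5\rfloor\big\},
\]
disjoint from $\cQ_k$, $\cL$, the speakers and the two cores. There is room, because the excluded sets have at most $K/5+K/4+o(K)$ members. Stop at an index $T=O(\log q)=O(\lambda)$ for which $|\cQ_T|=\lfloor K/5\rfloor$ and $\cG_T\cap\cL=\emptyset$.

Step $k$ applies Lemma~2 with core $\cG_k$, helpers $\cQ_k$ and speakers $\cS_b$.
\begin{itemize}
\item For $k<T$, the listeners are $\cG_{k+1}\cup\cQ_{k+1}$. They number at most $m+1.5|\cQ_k|\le1.6|\cQ_k|$. They learn a new piece of the seed of $\cS_b$, which is exactly the message that $U_2$ carries in step $k+1$.
\item For $k=T$, the listeners are $\cL$, and they learn the top message.
\end{itemize}
Each of these messages has at most $r_0n$ nats, so it fits in one step. In step~1, $U_2$ carries a new piece of the seed of $\cG_b^0\cup\cQ^{(b)}$. The symbols $U_1,U_3$ in all steps, and $U$ in beamforming, carry new pieces of the seed held by the active core.

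\medskip
In both regimes the steps of one round have total length $\tau n$, where
\[
\tau=O(\lambda r_0/\rho)=O(\lambda^2/\Lambda)=o(1).
\]
The seeds are long enough. A seed held by a core supplies at most $3\ell(1+\tau)n+4r_0n$ nats, and a seed held by speakers supplies $O(\lambda^2)n$ nats. Both amounts are below $4\ell n$. The unused parts of the seeds are dummy bits.

The destination decodes each round backward. The beamforming block gives it the top message. It can then cancel the speakers in the last step of each chain. Decoding $U_2$ in step $k+1$ gives it the speakers' message of step $k$, and it continues down to step~1.

We count each message once, in the block where the destination decodes it. The loss with respect to $\Cid$, per channel use, is $O(\ell)$ in seeding, $O(\lambda)$ in the steps, and $O(1/\ell)$ in beamforming. The total length is at least $Bn$, so the overall gap is at most
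\[
\frac{8\ell}{B}\,O(\ell)+\tau\,O(\lambda)+O(1/\ell)=O(\lambda^3/\Lambda).
\]
Theorem~1 follows.

\section{The Capacity Region}\label{sec:region}

\subsection{Cut-set Upper Bound}
The cuts around user $j$ and around the destination, together with (F2) and $s\le g$, give
\[
R_j\le\log\Big(1+\sum_{i\ne j}|h_{ij}|^2\Big)\le\log(1+2gK),\qquad\sum_jR_j\le\Cid\le\log(1+2sK^2).
\]
This proves the outer inclusion.

\subsection{Achievability}
Constants in this section depend only on $\epsilon$. Let $r:=1+\lceil1/\epsilon\rceil$, so that $C_\Sigma\le C_1+\ell\le rC_1$. We show that, for a constant $\mathsf b'$, any $r$ users can achieve all rates with
\begin{equation}\label{eq:claim}
R_j\le C_1-\mathsf b',\qquad\sum_jR_j\le C_\Sigma-\mathsf b'.
\end{equation}
Every vertex of $\mathcal P(C_1-\mathsf b',C_\Sigma-r\mathsf b')$ has at most $r$ nonzero coordinates. Time sharing then proves the theorem with $\mathsf b=r\mathsf b'$. We may assume $C_\Sigma\ge\mathsf b'\ge1$.

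The plan is to let half of the users act as a fixed linear medium. What remains is a network with a bounded number of nodes, on which noisy network coding loses only a constant.

\medskip
\emph{The medium.}
Call the $r$ users \emph{sources}. From the other users choose, by a fixed rule, disjoint relay sets $\cR_0,\cR_1$ of size $\lfloor K/4\rfloor$, and $p:=\lfloor K/(4r+4)\rfloor$ teams of $r+1$ \emph{leaders}. Each team is active for a fraction $1/p$ of the time. Leaders transmit with power $p$, and sources with power one.

A \emph{frame} has $r+1$ phases. In each phase one leader transmits and is paired with the destination. The other $r$ leaders listen, and each is paired with one source. The roles rotate cyclically, so in one frame each leader is paired once with the destination and once with each source.

Fix a phase, and let $(t_k,o_k)$, $k\in[0:r]$, be its transmitter--receiver pairs. The phase lasts $N+1$ channel uses. The transmitters send independent Gaussian symbols at times $1,\dots,N$, and the receivers keep their outputs at times $2,\dots,N+1$. At each time $t\le N$, the relays in $\cR_{t\bmod2}$ listen. At time $t+1$, each such relay $i$ sends its sample multiplied by
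\[
\frac{\delta\,w_id_i}{\sqrt{gK}},\qquad d_i:=\sum_{k=0}^r\frac{(\xi_{o_ki}\,\xi_{it_k})^*}{|\xi_{o_ki}\,\xi_{it_k}|}.
\]
The small constant $\delta$ and the weights $w_i\in[0,1]$ are chosen below.

Stack the transmitters' symbols in $x$, the relays' samples in $y$, and the relays' noises in $z$. Let $D$ be diagonal with entries $w_id_i$, so that $\|D\|\le r+1$. Then
\[
y=\sqrt g\,\Xi_{\rm in}x+Ey+z,\qquad E:=\delta K^{-1/2}\,\Xi_{\rm loop}D .
\]
Here $\Xi_{\rm in}$, $\Xi_{\rm loop}$ and $\Xi_{\rm out}$ hold the gains into, among and out of the relays. Up to a time shift, each is block diagonal with submatrices of $\Xi$ as blocks. By (F3) each has norm at most $5\sqrt K$. Thus $\|E\|=O(\delta)$, and we take $\delta$ so small that $\|E\|\le1/2$.

The receivers observe $\Gamma Tx$ plus Gaussian noise, where
\begin{equation}\label{eq:T}
T=\Xi_{\rm dir}+\delta K^{-1/2}\,\Xi_{\rm out}D(I-E)^{-1}\Xi_{\rm in}.
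\end{equation}
The diagonal matrix $\Gamma$ equals $\sqrt g$ at leaders and $\sqrt s$ at the destination. The direct gains satisfy $\|\Xi_{\rm dir}\|=O(\ell)$. Since $s\le g$, the forwarded noise has covariance of norm $O(\delta^2)$. For small $\delta$ the total noise covariance is at most $2I$.

\medskip
\emph{Relay powers.}
Let $y_i$ collect the samples of relay $i$. The power of this relay is at most $w_i^2f_i(w)$, where
\[
f_i(w):=\frac{\delta^2(r+1)^2\,\E\|y_i\|^2}{gKN}.
\]
For every $w$ we have $\E\|y\|^2\le4\big(25gK(r+p)+K\big)N=O(gK^2N)$. Hence $\sum_if_i(w)=O(\delta^2K)$.

The $f_i$ are continuous. By Brouwer's theorem there is a $w$ with $w_i=\max\{1,f_i(w)\}^{-1/2}$ for all $i$. With these weights every relay meets its power constraint, and only $O(\delta^2K)$ relays have $w_i\ne1$.

\medskip
\emph{The effective channel.}
The matrix $\Xi_{\rm out}D\,\Xi_{\rm in}$ is block diagonal in time. The $(k,k')$ entry of a block is
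\[
\sum_i\xi_{o_ki}\,w_id_i\,\xi_{it_{k'}},
\]
where the sum is over $\cR_0$ or $\cR_1$.

If all $w_i=1$, the terms are i.i.d., with mean $(\pi/4)1\{k=k'\}$ and finite moments of all orders. W.o.p.\ the entry is then $(\pi K/16)1\{k=k'\}+O(K^{2/3})$. Likewise, w.o.p., $\sum_i|\xi_{o_ki}\xi_{it_{k'}}|^2=O(K)$. These events do not involve $g$, $s$ or $N$, and there are polynomially many choices of sources, team and phase.

By Cauchy--Schwarz, the actual weights change each entry by $O(\delta K)$. Also $(I-E)^{-1}=I+O(\delta)$. Substituting in \eqref{eq:T} gives, in operator norm,
\[
T=\frac{\pi\delta}{16}\sqrt K\,\big(I+O(\delta)+o(1)\big).
\]
Fix $\delta$ small enough. Then every principal submatrix of $T$ has all its singular values at least $\delta\sqrt K/12$.

\medskip
\emph{Coding.}
With a frame as one symbol, the sources, the active leaders and the destination form a memoryless network. Each leader forms $\widehat Y$ by adding independent $\CN$ noise to each of its samples. By noisy network coding~\cite[Thm.~1]{nnc}, a rate tuple is achievable if
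\begin{equation}\label{eq:nnc}
\sum_{j\in\Omega}R_j<I(X_\Omega;\widehat Y_{\Omega^c},Y_0\,|\,X_{\Omega^c})-I(Y_\Omega;\widehat Y_\Omega\,|\,X,\widehat Y_{\Omega^c},Y_0)
\end{equation}
for every nonempty set $\Omega$ of sources and leaders. In this random code the words sent in a block are independent and i.i.d.\ Gaussian, so the relay powers are as computed above.

The last term of \eqref{eq:nnc} is at most $\log3$ per leader sample, which is $O(1)$ per channel use. For the first term, let $J$ be the set of pairs in a phase with $t_k\in\Omega$ and $o_k\notin\Omega$. Condition on all other inputs and discard all other outputs. Because the inputs are independent, this can only decrease the mutual information. With $\Sigma_J$ the diagonal input covariance, the phase contributes at least
\[
\log\det\big(\tfrac13\Gamma_JT_J\Sigma_JT_J^*\Gamma_J\big).
\]
By the bound on the singular values, this is at least $N(C_1-O(1))$ for each source--leader pair in $J$, plus $N(C_\Sigma-O(1))$ if the leader--destination pair is in $J$.

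Suppose that $\Omega$ contains $k$ sources and a fraction $\mu$ of the leaders. Sum over the phases and let $N\to\infty$. Per channel use, the right side of \eqref{eq:nnc} is at least
\[
(1-\mu)kC_1+\mu C_\Sigma-O(1).
\]
For $k\ge1$ this is at least $\min\{kC_1,C_\Sigma\}-O(1)$. For $k=0$ we have $\mu\ge1/(r+1)$, so it is positive once $\mathsf b'$ is large. Hence \eqref{eq:claim} is achievable, and Theorem~2 follows.

\section{The Threshold}\label{sec:converse}

We first bound how much the users can know about the received signal. We then show that limited knowledge limits the beamforming gain. All variables are blocks of length $n$, and $W_j$ includes any private randomness of user $j$.

Let $\widetilde Y:=\sum_jh_{0j}X_j+\sigma Z$, with fresh standard noise $Z$. The noise $Z_0$ is independent of all messages and inputs, and $\sigma\ge1$. By Fano's inequality, an achievable sum rate $R$ therefore satisfies
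\begin{equation}\label{eq:fano}
n(R-o(1))\le h(Y_0)-n\log(\pi e)\le h(\widetilde Y)-n\log(\pi e).
\end{equation}

\subsection{Dependence Balance}
Let $I_j:=I(X_j;\widetilde Y)/n$ and $W:=(W_1,\dots,W_K)$. Since $X_j$ is a function of $(W_j,Y_j)$,
\[
nI_j\le I(W_j;\widetilde Y)+h(Y_j)-h(Y_j|\widetilde Y,W).
\]
The messages are independent, so $\sum_jI(W_j;\widetilde Y)\le I(W;\widetilde Y)$. Summing over $j$ gives
\[
n\sum_jI_j\le h(\widetilde Y)+\sum_{j=1}^Kh(Y_j)-h(\widetilde Y,Y_1,\dots,Y_K|W).
\]
By the chain rule in time, the last entropy equals the entropy of the noises. The average power of $\widetilde Y$ is at most $\sigma^2+A^2\le\sigma^2(1+K^2)$. The average powers of $Y_1,\dots,Y_K$ sum to at most $K(1+\beta)$. Hence
\[
\sum_jI_j\le\log(1+K^2)+K\log(1+\beta).
\]
The function $1-e^{-x}$ is concave and increasing, with slope at most one for $x\ge0$. It follows that
\begin{equation}\label{eq:db}
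\sum_j(1-e^{-I_j})\le\frac{K\beta}{1+\beta}+\log(1+K^2).
\end{equation}

\subsection{From Information to Amplitude}
We use the sharpened Talagrand inequality~\cite[Thm.~2.1]{bai}. In complex form, it says that a vector $\widetilde Y\in\mathbb C^n$ with a density and finite power can be coupled with $G\sim\mathcal{CN}(0,I_n)$ so that
\begin{equation}\label{eq:tal}
\frac1n\,\E\,{\rm Re}\langle\widetilde Y,G\rangle\ge\sqrt{\frac{e^{h(\widetilde Y)/n}}{\pi e}} .
\end{equation}
Generate $G$ from $\widetilde Y$ alone, so that $I(G;X_j)\le nI_j$. The Gaussian rate--distortion bound gives $\E\|G-\E[G|X_j]\|^2\ge ne^{-I_j}$. Hence $\E\|\E[G|X_j]\|^2\le n(1-e^{-I_j})$, and the power constraint gives
\[
|\E\langle X_j,G\rangle|\le n\sqrt{1-e^{-I_j}} .
\]
Also $|\E\langle Z,G\rangle|\le n$. Expanding $\widetilde Y$ in \eqref{eq:tal} and using \eqref{eq:fano}, we obtain
\[
e^{(R-o(1))/2}\le\sigma+\sum_j|h_{0j}|\sqrt{1-e^{-I_j}} .
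\]
Cauchy--Schwarz and \eqref{eq:db} now give \eqref{eq:conv}.

If the uplink magnitudes are equal and at least one, then $\sigma=A/K$ and $\|\mathbf h_0\|=A/\sqrt K$. By (F3), $\beta\le25gK$. Substituting in \eqref{eq:conv} gives \eqref{eq:thr}, and Theorem~3 follows.

\section{Conclusions}\label{sec:conc}
With Rayleigh inter-user gains above the threshold of Theorem~1, and an uplink of polynomial dynamic range, HD users asymptotically attain the sum capacity of ideal cooperation. The exponent of the threshold cannot be improved. Under the stronger assumptions of Theorem~2, the whole region is known to within a gap that does not grow with the number of users.

These results are asymptotic and require global knowledge of the gains. The value of $K_0$ given by our proof is far beyond practical sizes. Two questions remain open. The first is whether $gK\to\infty$ already suffices in Theorem~1. The second is the shape of the region when the uplink is much stronger than the inter-user links.

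\begin{thebibliography}{99}
\bibitem{willems} F.~M.~J. Willems, E.~C. van der Meulen, and J.~P.~M. Schalkwijk, ``An achievable rate region for the multiple access channel with generalized feedback,'' in \emph{Proc. Allerton Conf.}, 1983.
\bibitem{sendonaris} A.~Sendonaris, E.~Erkip, and B.~Aazhang, ``User cooperation diversity, Part I,'' \emph{IEEE Trans. Commun.}, 2003.
\bibitem{hekstra} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, 1989.
\bibitem{tandon} R.~Tandon and S.~Ulukus, ``Dependence balance based outer bounds for Gaussian networks with cooperation and feedback,'' arXiv:0812.1857.
\bibitem{gohari} A.~Gohari and G.~Kramer, ``Dependence balance and capacity bounds for multiterminal communication and wiretap channels,'' arXiv:2009.14814.
\bibitem{tuninetti} D.~Tuninetti, ``The capacity of the Gaussian cooperative two-user multiple access channel to within a constant gap,'' arXiv:1209.4238.
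\bibitem{adt} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{nnc} S.~H. Lim, Y.-H. Kim, A.~El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{cardone} M.~Cardone, D.~Tuninetti, R.~Knopp, and U.~Salim, ``Gaussian half-duplex relay networks: Improved constant gap and connections with the assignment problem,'' arXiv:1304.5790.
\bibitem{courtade} T.~A. Courtade and A.~\"Ozg\"ur, ``Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cutset bound plausible?'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{wu} X.~Wu and A.~\"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' arXiv:1606.01374.
\bibitem{wydaeghe} R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{niesen} U.~Niesen and S.~N. Diggavi, ``The approximate capacity of the Gaussian $N$-relay diamond network,'' \emph{IEEE Trans. Inf. Theory}, 2013.
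\bibitem{kolte} R.~Kolte, A.~\"Ozg\"ur, and A.~El Gamal, ``Capacity approximations for Gaussian relay networks,'' arXiv:1407.3841.
\bibitem{gastpar} M.~Gastpar and M.~Vetterli, ``On the capacity of large Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{elgamal} H.~El Gamal, ``On the scaling laws of dense wireless sensor networks: The data gathering channel,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{olt} A.~\"Ozg\"ur, O.~L\'ev\^eque, and D.~N.~C. Tse, ``Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks,'' \emph{IEEE Trans. Inf. Theory}, 2007.
\bibitem{sula} E.~Sula, M.~Gastpar, and G.~Kramer, ``Sum-rate capacity for symmetric Gaussian multiple access channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{kramer} G.~Kramer, ``Feedback gains for Gaussian massive multiple-access channels,'' arXiv:2105.03901.
\bibitem{dana} A.~F. Dana and B.~Hassibi, ``On the power efficiency of sensory and ad hoc wireless networks,'' \emph{IEEE Trans. Inf. Theory}, 2006.
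\bibitem{morgenshtern} V.~I. Morgenshtern and H.~B\"olcskei, ``Crystallization in large wireless networks,'' \emph{IEEE Trans. Inf. Theory}, 2007.
\bibitem{rankov} B.~Rankov and A.~Wittneben, ``Spectral efficient protocols for half-duplex fading relay channels,'' \emph{IEEE J. Sel. Areas Commun.}, 2007.
\bibitem{philosof} T.~Philosof, R.~Zamir, U.~Erez, and A.~J. Khisti, ``Lattice strategies for the dirty multiple access channel,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{cadambe} V.~R. Cadambe, S.~A. Jafar, and C.~Wang, ``Interference alignment with asymmetric complex signaling: Settling the H{\o}st-Madsen--Nosratinia conjecture,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{bai} Y.~Bai, X.~Wu, and A.~\"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' arXiv:2008.10249.
\bibitem{davidson} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
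\end{thebibliography}

\end{document}
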